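\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\yee}{\mathbf{y}_{\mathtt{EE}}}
\newcommand{\deq}{d^{\mathtt{eq}}}
\newcommand{\davg}{d^{\mathtt{avg}}}
\newcommand{\betap}{\beta_{\mathtt{P}}}
\newcommand{\cp}{c_{\mathtt{P}}}

\begin{document}

\title{A Short Proof of the Equilibrium Characterization for Best-Response Protection Against Degree-Based Mean-Field SIS Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{%
\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Satapathi and Hota on strategic protection against susceptible-infected-susceptible (SIS) epidemics on networks. The theorem concerns the degree-based mean-field model with finitely many degrees and partially effective protection, in which infected agents always protect themselves and susceptible agents respond optimally and without delay to the current risk. It states that the resulting switched system has exactly one endemic equilibrium when a reproduction number exceeds one, and none otherwise, and it locates this equilibrium among the switching thresholds. We first reduce the equilibrium conditions to one scalar equation. We then observe that the best responses are totally ordered and that the equation is strictly monotone along this order, so that a single comparison proves uniqueness in all cases. Existence requires only the intermediate value theorem. Finally, we express the equilibrium risk as a median and work through a numerical example. Stability is not addressed.
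\end{abstract}
}

\maketitle

\section{Introduction}
\label{section:introduction}

Whether an epidemic persists in a network depends on the precautions taken by its members, and these precautions depend in turn on the state of the epidemic. Two features complicate the equilibrium analysis of this feedback. First, an agent who compares the costs of two actions switches abruptly between them, which makes the epidemic dynamics discontinuous. Second, agents with different degrees switch at different levels of risk, so the number of regimes grows with the number of degrees. We show that, for the susceptible-infected-susceptible (SIS) model of Satapathi and Hota \cite{satapathi2024game}, all regimes can be handled together by one monotone function.

Game-theoretic models of protection fall broadly into two groups. In the first, agents make a one-time decision such as vaccination. Trajanovski et al.\ \cite{trajanovski2015decentralized} studied this decision on specific classes of graphs. Hota and Sundaram \cite{hota2019game} studied it under the degree-based mean-field (DBMF) approximation \cite{pastor2001epidemic}, and showed that there is a unique Nash equilibrium, at which the agents above a certain degree vaccinate. Degree thresholds also arise in the network security games of La \cite{la2015interdependent}.

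In the second group, protection is reversible and evolves together with the disease \cite{theodorakopoulos2013selfish,frieswijk2022mean,satapathi2022epidemic,maitra2026sis}. When behavior adapts much faster than the disease spreads, a homogeneous population obeys a scalar switched equation, whose equilibrium may lie at the switching point \cite{theodorakopoulos2013selfish,satapathi2022epidemic}. Satapathi and Hota \cite{satapathi2024game} extended this setting to heterogeneous degrees and characterized the equilibria of the resulting switched system. Their proof treats each regime as an SIS model on an auxiliary directed graph, computes a spectral radius, and invokes the threshold theorem for such models \cite{mei2017dynamics,khanafer2016stability}. When the equilibrium lies between two thresholds, a competing equilibrium is excluded by four separate arguments, according to whether it lies above or below the first one and whether or not it lies on a threshold. When the equilibrium itself lies on a threshold, uniqueness is stated to be analogous and is not written out. We know of no other proof of their theorem.

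In this paper, we prove the whole theorem under its original assumptions, namely finitely many degrees, partially effective protection, protected infected agents and instantaneous best responses by susceptible agents. An endemic equilibrium is determined by a pair consisting of a level of risk and a best response to that level, subject to one scalar equation $G=1$. The function $G$ decreases with both the risk and the amount of protection, while a higher risk never induces less protection. It follows that $G$ takes no value twice on these pairs (Lemma~\ref{lemma:injective}). Uniqueness is thus settled before the equilibrium is located, and it only remains to check the candidate named in the theorem. The auxiliary graph, the spectral radius, the threshold theorem and the case analysis of competing equilibria are no longer needed.

Several ingredients come from earlier work. The scalar equation is the standard DBMF self-consistency condition \cite{pastor2001epidemic}, and it appears in \cite[Lemma~1]{satapathi2024game}. The intermediate value argument on a threshold is also used in \cite{satapathi2024game}. The idea of ordering strategy profiles and comparing their self-consistency conditions was used by Hota and Sundaram \cite[Lemma~1 and Proposition~3]{hota2019game} to prove uniqueness in the vaccination game, and theirs is the argument closest to ours. Our contribution is to apply such a comparison directly to the pairs described above, which shortens the proof for the switched system to a few lines. Every step is proved below.

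\section{Networked SIS Model with Partially Effective Protection}
\label{section:model}

\subsection{Degree-Based Mean-Field Approximation}

The model is that of \cite{satapathi2024game}. The set of degrees is $\DD=\{1,\ldots,n\}$, a proportion $m_d>0$ of the agents has degree $d$, and $\davg=\sum_{d} d\,m_d$. The state is $\yb=(y^d)_{d\in\DD}\in[0,1]^n$, where $y^d$ is the infected share of the agents of degree $d$. Infected agents recover at rate $\gamma\in(0,1)$. Protection is a dominant action for them in \cite{satapathi2024game}, so an infected agent of degree $d$ transmits with the probability $\betap^d\in(0,1)$ that applies under protection. The \emph{risk} posed by a random neighbor is
\begin{equation}\label{eq:theta}
\Theta(\yb):=\sum_{d\in\DD} w_d\,y^d, \qquad w_d:=\frac{d\,m_d}{\davg}\,\betap^d .
\end{equation}
The weights satisfy $w_d>0$ and $\sum_d w_d<1$.

For a susceptible agent, protection multiplies the rate of infection by $\alpha\in(0,1)$. If a fraction $z^d_{\mathtt S}\in[0,1]$ of the susceptible agents of degree $d$ is unprotected, their average \emph{exposure} is $a_d:=z^d_{\mathtt S}+\alpha(1-z^d_{\mathtt S})$. We therefore describe a strategy profile by the vector $\ab=(a_d)_{d\in\DD}\in[\alpha,1]^n$. Under a fixed profile, the epidemic obeys
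\begin{equation}\label{eq:sis}
\dot y^d=-\gamma y^d+(1-y^d)\,a_d\,d\,\Theta(\yb), \qquad d\in\DD .
\end{equation}

For $\theta\geq0$, define the vector $\Yb(\theta,\ab)\in[0,1)^n$ and the scalar $G(\theta,\ab)$ by
\begin{align}
Y^d(\theta,\ab)&:=\frac{a_d\,d\,\theta}{\gamma+a_d\,d\,\theta}, \label{eq:Y}\\
G(\theta,\ab)&:=\sum_{d\in\DD}\frac{w_d}{\theta+\gamma/(a_d\,d)} . \label{eq:G}
\end{align}
The following property is evident from \eqref{eq:G}.
\begin{itemize}
\item[(M)] $G$ is continuous, strictly decreasing in $\theta$, and strictly increasing in each $a_d$.
\end{itemize}

\begin{lemma}\label{lemma:steady}
Fix $\ab\in[\alpha,1]^n$. The nonzero steady states of \eqref{eq:sis} are the points $\Yb(\theta,\ab)$ with $\theta>0$ and $G(\theta,\ab)=1$, and the risk at such a point is $\theta$. Such a $\theta$ exists if and only if $G(0,\ab)>1$, and it is then unique and smaller than $1$.
\end{lemma}
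\begin{proof}
Solving $\dot y^d=0$ for $y^d$ shows that $\yb$ is a steady state if and only if $\yb=\Yb(\Theta(\yb),\ab)$. Since
\[
\Theta(\Yb(\theta,\ab))=\theta\,G(\theta,\ab),
\]
the steady states are the points $\Yb(\theta,\ab)$ with $\theta=\theta\,G(\theta,\ab)$, and such a point is nonzero exactly when $\theta>0$. The last claim follows from (M), the intermediate value theorem and the bound $G(1,\ab)<\sum_d w_d<1$.
\end{proof}

\subsection{Game-Theoretic Protection Adoption}

Let $\cp>0$ be the cost of protection and $L>0$ the loss from infection. At risk $\theta$, a susceptible agent of degree $d$ receives the payoff $-Ld\theta$ without protection and $-\cp-L\alpha d\theta$ with it. Protection is strictly better when $\theta$ is above the threshold
\begin{equation}\label{eq:threshold}
\tau_d:=\frac{\cp}{L(1-\alpha)\,d},
\end{equation}
and strictly worse when $\theta$ is below it. With the conventions $\tau_0:=\infty$ and $\tau_{n+1}:=0$, we have
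\[
\tau_0>\tau_1>\cdots>\tau_n>\tau_{n+1}.
\]
The set $\BB(\theta)$ of \emph{best responses} to $\theta$ consists of the profiles $\ab\in[\alpha,1]^n$ such that, for all $d\in\DD$,
\begin{equation}\label{eq:best}
a_d=1 \ \text{ if } \theta<\tau_d, \qquad a_d=\alpha \ \text{ if } \theta>\tau_d .
\end{equation}

Satapathi and Hota let strategies evolve by replicator dynamics that are fast relative to the epidemic, and arrive at the switched system \cite[eq.~(14)]{satapathi2024game}
\begin{equation}\label{eq:switched}
\begin{gathered}
\dot y^d=-\gamma y^d+(1-y^d)\,a_d\,d\,\Theta(\yb), \quad d\in\DD,\\
\text{with } \ab\in\BB(\Theta(\yb)).
\end{gathered}
\end{equation}
Their theorem is a statement about this differential inclusion. A point $\yb\in[0,1]^n$ is an \emph{equilibrium} of \eqref{eq:switched} if the right-hand side vanishes for some $\ab\in\BB(\Theta(\yb))$. The disease-free state $\yb=0$ is always an equilibrium, and any other equilibrium is called \emph{endemic}.

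We call a pair $(\theta,\ab)$ \emph{admissible} if $\theta>0$ and $\ab\in\BB(\theta)$. Lemma~\ref{lemma:steady} then gives the following description.
\begin{itemize}
\item[(E)] The endemic equilibria of \eqref{eq:switched} are the points $\Yb(\theta,\ab)$ with $(\theta,\ab)$ admissible and $G(\theta,\ab)=1$.
\end{itemize}

\section{Analysis of Equilibrium}
\label{section:equilibrium}

In this section, we solve the equation $G=1$ over the admissible pairs. We begin with the notation needed to state the result. For $k\in\{1,\ldots,n+1\}$, let $\ab^k$ be the profile in which exactly the degrees $d\geq k$ are protected, so that $a^k_d=1$ for $d<k$ and $a^k_d=\alpha$ for $d\geq k$. Its reproduction number is
\[
\RR(k):=G(0,\ab^k)=\sum_{d<k}\frac{d^2m_d\betap^d}{\davg\gamma}+\alpha\sum_{d\geq k}\frac{d^2m_d\betap^d}{\davg\gamma}.
\]
If $\RR(k)>1$, Lemma~\ref{lemma:steady} provides a unique $\theta_k\in(0,1)$ with $G(\theta_k,\ab^k)=1$, and $\yee(k):=\Yb(\theta_k,\ab^k)$ is the unique nonzero steady state of \eqref{eq:sis} under $\ab^k$. If $\RR(k)\leq1$, we put $\theta_k:=0$. In both cases,
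\begin{equation}\label{eq:root}
G(\theta_k,\ab^k)\leq1, \quad\text{with equality if } \theta_k>0 .
\end{equation}

The next lemma accounts for every uniqueness claim in the theorem.

\begin{lemma}\label{lemma:injective}
The function $G$ takes different values at different admissible pairs.
\end{lemma}
\begin{proof}
Let $(\theta,\ab)\neq(\theta',\ab')$ be admissible, with $\theta\leq\theta'$. If $\theta<\theta'$, then every $d$ satisfies $\theta<\tau_d$ or $\theta'>\tau_d$. Hence $a_d=1$ or $a'_d=\alpha$, and so $\ab\geq\ab'$ componentwise. If $\theta=\theta'$, then $\ab$ and $\ab'$ differ in only one coordinate, because at most one threshold equals $\theta$. After exchanging the pairs if necessary, we again have $\ab\geq\ab'$. Now (M) gives $G(\theta,\ab)>G(\theta',\ab')$.
\end{proof}

\begin{theorem}[Satapathi and Hota {\cite[Theorem~1]{satapathi2024game}}]\label{theorem:main}
Under the assumptions of Section~\ref{section:model}, the following statements hold for the system \eqref{eq:switched}.
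\begin{enumerate}
\item If $\RR(n+1)\leq1$, then there is no endemic equilibrium.
\item If $\RR(n+1)>1$, then there is exactly one endemic equilibrium $\yb^\star$. Let $\deq$ be the smallest $k\in\{1,\ldots,n+1\}$ with $\theta_k>\tau_k$.
\begin{enumerate}
\item If $\theta_{\deq}<\tau_{\deq-1}$, then $\yb^\star=\yee(\deq)$.
\item If $\theta_{\deq}\geq\tau_{\deq-1}$, then $\Theta(\yb^\star)=\tau_{\deq-1}$, and $\yb^\star=\Yb(\tau_{\deq-1},\ab)$ for exactly one best response $\ab\in\BB(\tau_{\deq-1})$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Appendix~\ref{section:proof_main} derives the theorem from the two lemmas. In both cases of Part 2, the susceptible agents of degree at least $\deq$ are protected, and those of degree below $\deq-1$ are not. The agents of degree $\deq-1$, if there are any, are unprotected in Case 2(a) and may be divided between the two actions in Case 2(b).

\begin{remark}
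In \cite{satapathi2024game}, our $n$, $\tau_d$ and $\theta_k$ are written $d^{\max}$, $\Theta^d_{th}$ and $\Theta(\yee(k))$. The search for $\deq$ starts there at the smallest degree $d_{\min}$ whose threshold is below $1$. This gives the same $\deq$, since $\theta_k<1\leq\tau_k$ for $k<d_{\min}$. The condition in Case 2(a) is written there as $\theta_{\deq}\in\mathcal I_{\deq}$, where $\mathcal I_k$ has the same intersection with $(0,1)$ as $(\tau_k,\tau_{k-1})$. This is equivalent to our condition, since $0\leq\tau_{\deq}<\theta_{\deq}<1$. Theorem~\ref{theorem:main} is therefore the full statement of \cite[Theorem~1]{satapathi2024game}. It also applies when no threshold is below $1$.
\end{remark}

The three outcomes of the theorem can be combined into one formula, which is proved in Appendix~\ref{section:proof_median} and plays no part in the proof of the theorem. Let $\theta^\star:=\Theta(\yb^\star)$ if $\RR(n+1)>1$, and let $\theta^\star:=0$ otherwise.

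\begin{corollary}\label{corollary:median}
Under the assumptions of Section~\ref{section:model}, the equilibrium risk $\theta^\star$ is the median of the $2n+1$ numbers $\theta_1,\ldots,\theta_{n+1},\tau_1,\ldots,\tau_n$, counted with multiplicity.
\end{corollary}

For $n=1$, this agrees with the limiting values found in \cite[Proposition~2]{satapathi2022epidemic}. Medians of this form are familiar from the voting rules of Moulin \cite{moulin1980strategy}.

\section{Numerical Results}
\label{section:numerical}

We illustrate both cases with the example of \cite[Section~4.1]{satapathi2024game}, where $n=4$, $m_d=0.25$, $\betap^d=0.6$, $\alpha=0.5$, $\gamma=0.3$ and $L=20$. Here $w_d=0.06\,d$ and $\tau_d=\cp/(10\,d)$. Table~\ref{tab:example} lists the thresholds for two costs, together with the roots $\theta_k$, which do not depend on the cost. For both costs, $\deq=3$.

\begin{table}[h]
\centering
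\begin{tabular}{|c|c|c|c|}
\hline
$k$ & $\theta_k$ & $\tau_k$ for $\cp=10$ & $\tau_k$ for $\cp=8$ \\ \hline
1 & 0.3805 & 1 & 0.8 \\ \hline
2 & 0.3961 & 0.5 & 0.4 \\ \hline
3 & 0.4231 & 0.3333 & 0.2667 \\ \hline
4 & 0.4543 & 0.25 & 0.2 \\ \hline
5 & 0.4860 & -- & -- \\ \hline
\end{tabular}
\caption{Roots and thresholds, rounded to four decimals. The values of $\theta_2,\ldots,\theta_5$ are also reported in \cite{satapathi2024game}.}
\label{tab:example}
\end{table}

When $\cp=10$, we have $\theta_3<\tau_2$, so Case 2(a) applies and $\theta^\star=\theta_3\approx0.4231$. When $\cp=8$, we have $\theta_3>\tau_2$, so Case 2(b) applies and $\theta^\star=0.4$. The best responses to this risk are the profiles $\ab=(1,a_2,0.5,0.5)$, for which
\[
G(0.4,\ab)=\frac{633}{770}+\frac{0.12}{0.4+0.15/a_2}.
\]
As $a_2$ goes from $0.5$ to $1$, this quantity rises from $765/770$ to $801/770$, and it equals $1$ at $a_2=411/752$. Thus a fraction $35/376\approx0.093$ of the susceptible agents of degree $2$ is unprotected. For each cost, $\theta^\star$ is the fifth smallest of the nine relevant entries of the table, as Corollary~\ref{corollary:median} requires. Both values of $\theta^\star$ match the simulations in \cite{satapathi2024game}.

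\section{Conclusion}

We reproved the characterization by Satapathi and Hota of the equilibria of the DBMF SIS model under instantaneous best-response protection. The argument rests on the strict monotonicity of one scalar function along the totally ordered set of admissible pairs, and it treats equilibria on and between the thresholds in the same way. It concerns equilibria only, and says nothing about the convergence of trajectories. Proving the convergence observed numerically in \cite{satapathi2024game}, and treating networks with degree correlations, where the risk is no longer a single number, are natural next steps.

\appendices

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{section:proof_main}

\begin{proof}
{\bf Part 1.} Every admissible pair has $\theta>0$ and $\ab\leq\ab^{n+1}=(1,\ldots,1)$. By (M),
\[
G(\theta,\ab)<G(0,\ab^{n+1})=\RR(n+1)\leq1,
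\]
so by (E) there is no endemic equilibrium.

{\bf Part 2.} By Lemma~\ref{lemma:injective}, at most one admissible pair satisfies $G=1$. In view of (E), it suffices to exhibit such a pair of the stated form. The index $k:=\deq$ exists because $\theta_{n+1}>0=\tau_{n+1}$. Since $\theta_k>\tau_k\geq0$, \eqref{eq:root} gives $G(\theta_k,\ab^k)=1$.

{\bf Case (a).} Here $\tau_k<\theta_k<\tau_{k-1}$, so $\ab^k\in\BB(\theta_k)$ by \eqref{eq:best}. The required pair is $(\theta_k,\ab^k)$.

{\bf Case (b).} Here $k\geq2$, because $\tau_0=\infty$. Put $\tau:=\tau_{k-1}>0$. The minimality of $k$ and the hypothesis of this case give $\theta_{k-1}\leq\tau\leq\theta_k$. Therefore, by (M) and \eqref{eq:root},
\[
G(\tau,\ab^{k-1})\leq1\leq G(\tau,\ab^k).
\]
By \eqref{eq:best}, $\BB(\tau)$ is the line segment from $\ab^{k-1}$ to $\ab^k$. The intermediate value theorem yields a point $\ab$ of this segment with $G(\tau,\ab)=1$. The required pair is $(\tau,\ab)$.
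\end{proof}

\subsection{Proof of Corollary~\ref{corollary:median}}
\label{section:proof_median}

\begin{proof}
If $j\leq n$ and $\theta_j>0$, then $G(\theta_j,\ab^{j+1})>G(\theta_j,\ab^j)=1$, and hence $\theta_{j+1}>\theta_j$. Thus $\theta_1\leq\cdots\leq\theta_{n+1}$. If $\RR(n+1)\leq1$, these $n+1$ numbers all vanish and the median is $0$.

Otherwise, let $k=\deq$. Theorem~\ref{theorem:main} gives $\theta^\star=\min\{\theta_k,\tau_{k-1}\}$, which is the smallest of the $n+1$ numbers $\theta_k,\ldots,\theta_{n+1},\tau_1,\ldots,\tau_{k-1}$. The other $n$ numbers, $\theta_1,\ldots,\theta_{k-1},\tau_k,\ldots,\tau_n$, are at most $\theta^\star$. Indeed, $\tau_k$ is smaller than both $\theta_k$ and $\tau_{k-1}$, and for $k\geq2$ the number $\theta_{k-1}$ exceeds neither of them. Hence $\theta^\star$ is the median.
\end{proof}

\end{document}
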